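\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}

\title{Holding Times, Phase Durations and Sign Accuracy:\\ Rice's Formula Beyond the Mean for Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Rice's formula gives the mean time between sign changes of a zero-mean stationary Gaussian series, and the Smooth Sign Accuracy (SSA) criterion uses it to design predictors which rarely change sign. A forecaster also needs the individual phases to last. We therefore study the distribution of their durations. For Gaussian series with non-singular covariances we derive an exact representation of the survival function, with explicit two-sided bounds. We then prove a square-root law which is uniform over all spectra: the fraction of phases lasting at least $n$ periods is the square root of the share of variance which the differenced series has at frequencies below $1/n$, up to an arbitrary error $\eta$ and a factor in $n$ depending only on $\eta$. For time-invariant linear predictors of Gaussian data, we determine the best accuracy compatible with prescribed duration probabilities up to any finite horizon. For targets with short memory, the relative accuracy $e$ and the fraction $q$ of long phases obey $e^2+q^2\leq 1$ asymptotically. SSA attains this bound when its mean holding time tends to infinity and the ratio of holding time to filter length tends to $q$. Long SSA filters have $q=0$: for a fixed target, their median phase stays bounded however large the mean is made.
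\end{abstract}

\section{Introduction}

A predictor of the direction of an economic series should be accurate, and it should not reverse its verdict too soon. Wildi (2026a) formalizes the second requirement by the \emph{holding time} (HT), the mean duration of a phase of constant sign. For Gaussian data the HT is a function of the first-order autocorrelation, see Rice (1944) and Kedem (1986). His SSA criterion maximizes sign accuracy for a given HT, and it has been extended to multivariate and integrated processes (Wildi, 2026b,c). The stated motives are that business cycle phases must be long and that spurious crossings tend to arrive in clusters. Both motives concern the \emph{distribution} of durations. A mean does not distinguish regular phases from a few very long ones separated by bursts of false alarms.\\

Finding this distribution from the spectrum is a classic problem, raised by Rice himself. Series expansions go back to Longuet-Higgins (1962), and closed forms exist for isolated covariances (Slepian, 1962; Wong, 1966). For a given model the distribution can be computed numerically, see Lindgren (2019). The approximation by independent intervals (McFadden, 1958; Nyberg, Lizana and Ambj\"ornsson, 2018) is popular but has no general error bound. Rigorous work has concentrated on the far tail, see Feldheim, Feldheim and Nitzan (2021) for stationary processes, and Molchan (1999) and Aurzada, Guillotin-Plantard and P\`ene (2018) for stationary increments. Rawat et al.\ (2026) treat the variance of the number of crossings. To our knowledge, no earlier result locates the bulk of the duration distribution in terms of the spectrum, uniformly over all stationary Gaussian series.\\

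We give such a result. First, we represent the survival function exactly as a weighted sum of explicit functions of the autocorrelations, with non-negative weights of total mass at most one. The resulting bounds coincide in the limit needed for Wildi's basic forecasting example. Second, we prove a square-root law which determines the whole distribution from the spectrum of the first differences, up to a universal error. It needs no mixing condition and no regularity of the spectrum, and it extends to differentiable processes in continuous time.\\

We then return to forecasting. We solve the SSA problem with the HT constraint replaced by prescribed probabilities for all durations up to a given horizon. For short-memory targets we also find the exact asymptotic trade-off between accuracy and the fraction of long phases: it is a quarter circle. The filter length, which appears to be only a truncation parameter, determines the position of SSA on this circle. As the HT grows, the median phase stays bounded if the ratio of length to HT tends to a limit above two, and it grows in proportion to the HT if the limit is below two. In Wildi's moving-average example, at least half of the phases of the unrestricted SSA predictor last three periods or fewer, for every HT above two.\\

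All results assume Gaussianity, and the predictors are linear and time-invariant. Section \ref{setting} introduces the criterion and the durations; Section \ref{dist} derives their distribution; Section \ref{sol} solves the constrained prediction problem; Section \ref{interpr} discusses the trade-off and two examples; Section \ref{conclu} concludes. Longer proofs are in the Appendix.

\section{SSA Criterion and Phase Durations}\label{setting}

Let $y_t$ be a stationary Gaussian series with mean zero, variance one and autocorrelation function (ACF) $\rho_k$, where $\rho_1<1$. We call $y_t$ \emph{non-singular} if all its finite covariance matrices are invertible. The norm $\|\cdot\|$ is the $L^2$ norm of a random variable or the $\ell^2$ norm of a sequence. Set
\[
\theta_k:=\arccos\rho_k,\qquad d_k:=\|y_k-y_0\|=2\sin(\theta_k/2).
\]
Since $\theta_k$ is the angle between $y_0$ and $y_k$, we have $\theta_k\leq k\theta_1$ and $P(y_0y_k<0)=\theta_k/\pi$. The HT is $h:=\pi/\theta_1$.\\

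A \emph{phase} is a maximal run of equal signs. Let $\tau$ be the duration of the phase starting at $t=1$, given that one starts there:
\begin{equation}\label{palm}
P(\tau\geq n)=P(y_1,\ldots,y_n>0\mid y_0<0<y_1)=2h\,P(y_0<0;\ y_1,\ldots,y_n>0).
\end{equation}
For an ergodic series this is the long-run fraction of phases lasting at least $n$ periods. The \emph{median} is the largest $n$ with $P(\tau\geq n)\geq1/2$. Let $U(n)$ be the probability that $y_0,\ldots,y_n$ do not all have the same sign. By stationarity and symmetry, $U(n)-U(n-1)=P(\tau\geq n)/h$. Summation gives the classic relations
\begin{equation}\label{U}
E\min(\tau,n)=h\,U(n),\qquad P(\tau\geq n)\leq \frac{h\,U(n)}{n}\leq\frac hn .
\end{equation}

In the prediction problem, the data are stationary, Gaussian and purely non-deterministic, with standardized innovations $\epsilon_t$. A \emph{predictor} is a series $y_t=\sum_{k\geq0}b_k\epsilon_{t-k}$ with $\|\bb\|=1$. It has a spectral density and is therefore non-singular. The target $z_{t+\delta}$ is a possibly two-sided linear filter of the innovations, with variance one. Let $\gamma_k:=E[z_{t+\delta}\epsilon_{t-k}]$, $k\geq0$, be the weights of its minimum mean-squared error predictor, and assume $\bg\neq\mathbf 0$. The sign accuracy is
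\[
SA:=P(y_tz_{t+\delta}>0)=\frac12+\frac{\arcsin(\bb'\bg)}{\pi}.
\]
The SSA criterion with HT $h$ and length $L$ is
\begin{equation}\label{ssa}
\left.\begin{array}{c}
\max_{\bb}\ \bb'\bg\\
\|\bb\|=1,\quad \rho_1=\cos(\pi/h)\\
b_k=0\ \textrm{ for }k\geq L
\end{array}\right\}.
\end{equation}
As in Wildi's treatment of dependent data, the length refers to the weights on the innovations. \emph{Unrestricted} SSA omits the last line.

The backshift operator acts on weights by $(B\bb)_k=b_{k-1}$, with $b_{-1}=0$, so that $d_1=\|(1-B)\bb\|$. By Proposition 1 of Wildi (2026a), every filter of length $L$ satisfies
\begin{equation}\label{wirt}
\|(1-B)\bb\|\geq 2\sin\left(\frac{\pi}{2(L+1)}\right)\|\bb\|,
\end{equation}
with equality for the sine filter $b_k\propto\sin((k+1)\pi/(L+1))$. In particular $h\leq L+1$.

\section{Duration Distribution}\label{dist}

\subsection{An Exact Representation}

Fix $n\geq1$ and let $y_t$ be non-singular. Define
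\[
r_k:=\textrm{corr}(y_k,\,y_n-y_0)=\frac{\rho_{n-k}-\rho_k}{d_n}\quad(0\leq k\leq n),\qquad r_k(\alpha):=(1-\alpha)r_{k-1}+\alpha r_k .
\]
For $\alpha\in[0,1]$, let $W_\alpha$ be standard normal and jointly Gaussian with $y_1,\ldots,y_n$, with $\textrm{corr}(y_k,W_\alpha)=r_k(\alpha)$. We may take $W_1=(y_n-y_0)/d_n$ and $W_0=(y_{n+1}-y_1)/d_n$. For other $\alpha$ the required covariance matrix is a convex combination of these two, and hence positive definite. Define the weights
\[
\beta_k(\alpha):=P\big(y_j>0\textrm{ for all }j\in\{1,\ldots,n\}\setminus\{k\}\ \big|\ y_k=W_\alpha=0\big),
\]
and let $s_n:=\min_{0\leq j\leq n}\cos(\theta_j/2)>0$.

\begin{Theorem}\label{exact}
Let $y_t$ be non-singular. Then the following statements hold for every $n\geq1$:
\begin{enumerate}
\item The survival function of the durations is
\begin{equation}\label{rep}
P(\tau\geq n)=\frac1{\theta_1}\int_0^1\sum_{k=1}^n\beta_k(\alpha)\,\frac{r_k-r_{k-1}}{\sqrt{1-r_k(\alpha)^2}}\,d\alpha .
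\end{equation}
\item For all $\alpha$ and $k$ we have $1-r_k(\alpha)^2\geq s_n^2$, and
\[
1-\left(\frac{(n-1)\theta_1}{2s_n}\right)^2\leq\sum_{k=1}^n\beta_k(\alpha)\leq1 .
\]
\end{enumerate}
\end{Theorem}

The proof is in the Appendix. If all weights were equal to $1/n$, the integral would telescope and give $\theta_n/(n\theta_1)$. This is exact for $n=1,2$. In general the weights are unknown, but they nearly form a probability vector when $n$ is small compared to $h$. They can therefore be eliminated. Let $c_j$ be the ACF of the differences $y_t-y_{t-1}$, and set
\[
\Lambda_k:=\sum_{j=1}^nc_{k-j},\qquad \bar\Lambda:=\frac1n\sum_{k=1}^n\Lambda_k=\frac{d_n^2}{nd_1^2}.
\]
Thus $\bar\Lambda$ is the familiar variance ratio at horizon $n$.

\begin{Corollary}\label{bounds}
For non-singular $y_t$ and $n\geq1$,
\[
\left(1-\frac{n^2\theta_1^2}{4s_n^2}\right)\frac{(\min_k\Lambda_k)^+}{\sqrt{n\bar\Lambda}}\ \leq\ P(\tau\geq n)\ \leq\ \frac1{s_n}\,\frac{\max_k\Lambda_k}{\sqrt{n\bar\Lambda}} .
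\]
In particular, if $h\to\infty$ along a sequence of such series, and $c_j\to q^2$ for each $j\geq1$, then
\begin{equation}\label{limitlaw}
P(\tau\geq n)\to\sqrt{q^2+\frac{1-q^2}{n}}\qquad\textrm{for every }n\geq1 .
\end{equation}
\end{Corollary}

\textbf{Proof}: We have $r_k-r_{k-1}=d_1^2\Lambda_k/d_n=d_1\Lambda_k/\sqrt{n\bar\Lambda}$, and $\max_k\Lambda_k\geq\bar\Lambda>0$. Insert this in \eqref{rep} and use Assertion 2, together with $1-\theta_1^2/24\leq d_1/\theta_1\leq1$ and $1/24+(n-1)^2/4\leq n^2/4$. In the limit, $s_n\to1$ and all $\Lambda_k$ tend to $1+(n-1)q^2$.\hfill\qedsymbol\\

For $q=0$ the limit is $n^{-1/2}$, in agreement with Kac's (1954) formula for the expected maximum of a random walk.

\subsection{Frequency Domain: the Square-Root Law}

The bounds in Corollary \ref{bounds} are far apart when the $\Lambda_k$ differ widely. Our next result has an error which does not depend on the series at all. Let $F$ be the spectral measure of $y_t$ on $[-\pi,\pi]$, and let
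\[
G(\omega):=\frac1{d_1^2}\int_{|\nu|\leq\omega}|1-e^{i\nu}|^2\,dF(\nu)
\]
be the share of the variance of $y_t-y_{t-1}$ at frequencies up to $\omega$. For $\omega\geq\pi$ we have $G(\omega)=1$.

\begin{Theorem}\label{root}
There is an absolute constant $C$ with the following property. Let $0<\eta<1$ and $K:=C\eta^{-4}$. For every zero-mean stationary Gaussian series with $\rho_1<1$ and every $n\geq1$,
\begin{equation}\label{sqrt}
\sqrt{G\left(\frac1{Kn}\right)}-\eta\ \leq\ P(\tau\geq n)\ \leq\ \sqrt{G\left(\frac Kn\right)}+\eta .
\end{equation}
\end{Theorem}

The proof is in the Appendix. Rice's formula uses the total variance of the differences. The theorem shows that the allocation of this variance across frequencies governs the distribution. Up to the stated errors, the shorter of two independent durations is distributed like the reciprocal of a frequency drawn from $G$. The median duration thus corresponds to the lower \emph{quartile} of $G$. Our constant $C$ is large, so \eqref{sqrt} is a statement about time scales and is not meant for numerical work.\\

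The constants do not involve the sampling interval, and the result carries over to Rice's original setting. Let $y(t)$, $t\in\mathbb R$, be stationary Gaussian with mean zero and variance one. Assume that $\lambda_2:=\int\nu^2dF(\nu)$ is finite and positive, so that $h=\pi/\sqrt{\lambda_2}$. Let $U(T)$ be the probability that $y$ takes both signs on $[0,T]$. As in \eqref{U}, $P(\tau\geq T)$ is $h$ times the left derivative of $U$.

\begin{Corollary}
In continuous time, \eqref{sqrt} holds for all real $n>0$, with $2K$ in place of $K$ and with $G(\omega):=\lambda_2^{-1}\int_{|\nu|\leq\omega}\nu^2dF(\nu)$.
\end{Corollary}

\textbf{Proof}: Sample the process with step $\Delta\to0$. By dominated convergence, $\Delta h_\Delta\to h$ and $G_\Delta(\Delta\omega)\to G(\omega)$. Since the paths are continuous, the linearly interpolated concave functions $U_\Delta(T/\Delta)$ converge to $U(T)$. Their derivatives then converge wherever $U$ is differentiable. Given $n$, apply Theorem \ref{root} at one such point in $(n,2n)$ for the lower bound and at one in $(n/2,n)$ for the upper bound, and use monotonicity.\hfill\qedsymbol

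\section{Solution}\label{sol}

We now replace the HT constraint by a specification of
\begin{equation}\label{spec}
h,\quad P(\tau\geq2),\ \ldots,\ P(\tau\geq n).
\end{equation}
Let $\mathbf R:=(\rho_{|j-k|})_{0\leq j,k\leq n}$. For a non-zero real polynomial $p(B)=\sum_{j=0}^np_jB^j$, with coefficient vector $\mathbf p$, define
\[
N(p):=\sup_{\bb\neq\mathbf 0}\frac{\bb'\bg}{\|p(B)\bb\|}\in(0,\infty].
\]
If $p$ has no zeros in the closed unit disc, then $N(p)=\|p(B')^{-1}\bg\|$, where $B'$ is the adjoint (forward) shift.

\begin{Theorem}\label{design}
Consider predictors of unrestricted length, and let $n\geq1$.
\begin{enumerate}
\item The quantities \eqref{spec} are a one-to-one function of $(\rho_1,\ldots,\rho_n)$. For $k\geq2$ and given $\rho_1,\ldots,\rho_{k-1}$, the probability $P(\tau\geq k)$ is strictly decreasing in $\rho_k$.
\item For any positive definite $\mathbf R$, the supremum of $\bb'\bg$ over all predictors with this autocorrelation matrix is
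\begin{equation}\label{dual}
\mathcal A(\mathbf R)=\min_{p\neq0}\ N(p)\sqrt{\mathbf p'\mathbf R\mathbf p}\,.
\end{equation}
The supremum of the sign accuracy under the corresponding specification \eqref{spec} is therefore $1/2+\arcsin(\mathcal A(\mathbf R))/\pi$.
\item Suppose that a minimizing $p$ has no zeros on the unit circle, and write $|p(e^{i\omega})|^2=\sum_{|j|\leq n}a_je^{ij\omega}$. Then the supremum is attained by the square-summable solution of
\begin{equation}\label{diffeq}
\sum_{|j|\leq n}a_jb_{k+j}=D\gamma_k\quad(k\geq0),\qquad b_k=0\quad(k<0),
\end{equation}
where $D>0$ is determined by $\|\bb\|=1$.
\end{enumerate}
\end{Theorem}

The proof, which rests on convex duality, is in the Appendix. By the first assertion, a feasible specification can be converted to autocorrelations one lag at a time, by bisection. A requirement such as `at most one phase in five is shorter than $n$ periods' defines a set of matrices $\mathbf R$, and it remains to maximize \eqref{dual} over this finite-dimensional set. For $n=1$, Equation \eqref{diffeq} is the time-reversible second-order equation of Wildi (2026a). Each further duration probability adds one lead and one lag.

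\section{Interpretability}\label{interpr}

\subsection{The Accuracy-Duration Dilemma}

We say that the target has \emph{short memory} if $\sum_kk|\gamma_k|<\infty$. The cumulated weights $\Gamma_k:=\sum_{j\geq k}\gamma_j$ are then summable, and we measure the memory by
\[
T_\gamma:=\Big(\sum_k|\Gamma_k|\Big)^2\Big/\sum_k\Gamma_k^2 .
\]
Summation by parts gives $\bb'\bg=((1-B)\bb)'\bG$. With the unit vectors $\mathbf u:=(1-B)\bb/d_1$ and $\hat\bG:=\bG/\|\bG\|$, we define the \emph{efficiency}
\[
e:=\frac{\bb'\bg}{d_1\|\bG\|}=\mathbf u'\hat\bG\in[-1,1].
\]
For a fixed target and $h\to\infty$, we have $SA=1/2+e\|\bG\|/h+O(h^{-3})$. Thus $e$ measures the advantage over a coin toss, relative to the best value at the same HT. Theorem \ref{length} below shows that $e=1$ is attained in the limit.

\begin{Theorem}\label{circle}
There is an absolute constant $C_1$ such that, for every target with short memory, every predictor and every $n\geq1$,
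\[
e^2+P(\tau\geq n)^2\leq1+C_1\,(T_\gamma/n)^{1/6}.
\]
\end{Theorem}

\textbf{Proof}: We may assume that $\eta:=(T_\gamma/n)^{1/6}<1$. Let $K$ be as in Theorem \ref{root} and put $\omega:=K/n$. The spectral mass of $\mathbf u$ at frequencies $|\nu|\leq\omega$ is $G(\omega)$. That of $\hat\bG$ is at most $T_\gamma\omega/\pi\leq C\eta^2$. Apply Parseval's identity to $\mathbf u'\hat\bG$, and then the Cauchy-Schwarz inequality inside and outside this band. We obtain
\[
|e|\leq\sqrt{1-G(\omega)}+\sqrt C\eta .
\]
Theorem \ref{root} gives $P(\tau\geq n)\leq\sqrt{G(\omega)}+\eta$. Square and add the two inequalities.\hfill\qedsymbol\\

The HT fixes the variance of the predictor's increments. The part of this variance which responds to news about the target produces accuracy, and the part at very low frequencies produces long phases. Each benefit is at most the square root of the corresponding share.

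\subsection{The Role of the Filter Length}

\begin{Theorem}\label{length}
Fix a target with short memory. Let $h\to\infty$ with $h\leq L+1$ and $h/(L+1)\to q\in[0,1]$, and let $\bb$ solve Criterion \eqref{ssa}. Then:
\begin{enumerate}
\item The efficiency satisfies $e\to\sqrt{1-q^2}$.
\item Whenever $n\to\infty$ and $n/h\to0$, we have $P(\tau\geq n)\to q$.
\item If $q<1/2$, the median duration stays bounded. If $q>1/2$, it lies between two positive multiples of $h$. If $q=0$, the distributions of $\tau$ form a tight family.
\item If $\gamma_k=0$ for all $k\geq1$, then $\tau$ has the limit law \eqref{limitlaw}.
\end{enumerate}
\end{Theorem}

The proof is in the Appendix. Together, Theorems \ref{circle} and \ref{length} identify the quarter circle $e^2+q^2=1$ as the exact asymptotic frontier over all predictors, and SSA traces it out as the length varies. If only accuracy and the mean duration count, the longest filter is best. But when $L$ is much larger than $h$, the HT constraint is met by a vanishing fraction of very long phases. In contrast, $L\approx5h/3$ retains $80\%$ of the advantage over a coin toss and makes $60\%$ of the phases long.

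These limits describe HTs which are large compared to the memory of the target, so that the advantage itself is of order $1/h$. The following two examples are not asymptotic.

\subsection{Two Examples}

Let $\gamma_k$ be a positive multiple of $a^k$, where $0\leq a<1$, as in the forecast of an AR(1) process. For $0\leq\lambda<1$ we have $(1-\lambda B')\bg=(1-\lambda a)\bg$, and hence
\[
(1-\lambda a)\,\bb'\bg=((1-\lambda B)\bb)'\bg\leq\sqrt{1+\lambda^2-2\lambda\rho_1}\,\|\bg\| .
\]
Equality holds for $\bb\propto(1-\lambda B)^{-1}\bg$. This AR(2) filter is therefore the unrestricted SSA predictor for its own first-order ACF $\rho_1=(a+\lambda)/(1+a\lambda)$, which ranges over $[a,1)$. Let $T_a:=1/(1-a)$ and $T_\lambda:=1/(1-\lambda)$ be the time constants of the target and of the smoother.

\begin{Proposition}
For this predictor, up to absolute constant factors, the HT is $\sqrt{T_aT_\lambda}$ and the median duration is $\min(T_a,T_\lambda)$.
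\end{Proposition}

\textbf{Proof}: The first claim follows from $1-\rho_1=(1-a)(1-\lambda)/(1+a\lambda)$. Up to absolute factors and normalization, the density of $G$ on $[0,\pi]$ is
\[
\frac{\omega^2}{(T_a^{-2}+\omega^2)(T_\lambda^{-2}+\omega^2)} .
\]
Let $\mu:=1/\min(T_a,T_\lambda)\leq1$. The displayed function is at most $1/(\mu^2+\omega^2)$, and it is at least $1/(4\omega^2)$ on $[\mu,\pi]$. Its integral is thus at least $1/(6\mu)$. It follows that $G(\omega)\leq C_2\omega/\mu$ and $1-G(\omega)\leq C_2\mu/\omega$, with an absolute constant $C_2$. Now apply Theorem \ref{root} with $\eta=1/4$.\hfill\qedsymbol\\

The mean is thus representative only when the two time constants are comparable. Further smoothing raises the HT without bound, while the median remains of order $T_a$.\\

The case $a=0$ is the introductory example of Wildi (2026a), the one-step forecast of an MA(1) process. Here we obtain a sharp bound.

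\begin{Proposition}
Let $\gamma_k=0$ for $k\geq1$. For every $h>2$ and $n\geq1$, the unrestricted SSA predictor satisfies $P(\tau\geq n)\leq n^{-1/2}$, with equality in the limit $h\to\infty$. In particular, at least half of its phases last three periods or fewer.
\end{Proposition}

\textbf{Proof}: After rescaling, $y_t=\lambda y_{t-1}+\epsilon_t$ with $\lambda=\rho_1\in(0,1)$. Let $\Phi$ be the standard normal distribution function. By time reversibility, $P(y_0<0\mid y_1)=\Phi(-\lambda y_1)$. Given $y_0<0<y_1$, the variable $x:=\lambda y_1$ therefore has density proportional to $e^{-\kappa x^2}\Phi(-x)$ on $(0,\infty)$, where $\kappa=(1-\lambda^2)/(2\lambda^2)$. Moreover, $\tau\geq n$ if and only if
\[
x+\sum_{j=1}^k\lambda^{1-j}\epsilon_{1+j}>0\qquad\textrm{for }1\leq k<n .
\]
The variances $v_k$ of these sums satisfy $v_k\geq k$, and $v_k/v_l\leq k/l$ for $k\leq l$. After standardization, the margins $x/\sqrt{v_k}$ and the correlations $\sqrt{v_k/v_l}$ are thus at most their values for $\lambda=1$. Gaussian orthant probabilities increase with the correlations (Slepian, 1962). So for each $x$ the survival probability is at most its value for $\lambda=1$, which is increasing in $x$. Setting $\kappa=0$ increases $x$ stochastically. By dominated convergence, the resulting upper bound is the limit of $P(\tau\geq n)$ as $\lambda\to1$. Since $c_j=-(1-\lambda)\lambda^{j-1}/2\to0$ for $j\geq1$, this limit is $n^{-1/2}$ by Corollary \ref{bounds}.\hfill\qedsymbol

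\section{Conclusion}\label{conclu}

For a standardized stationary Gaussian series, the variance of the first differences determines the mean phase duration. We have shown that their spectral distribution determines the distribution of durations, up to a universal error. For linear prediction, prescribed duration probabilities lead to a higher-order version of the SSA difference equation. For short-memory targets and long holding times, accuracy and the fraction of long phases trade off along a quarter circle, on which the length of an SSA filter selects the point. Length and HT should therefore be chosen together.\\

Two questions remain open. We do not know whether equal weights in \eqref{rep} always give an upper bound, that is, whether $P(\tau\geq n)\leq\theta_n/(n\theta_1)$ in general. This would greatly improve the constants in Theorems \ref{root} and \ref{circle}. We also do not know what replaces the square-root law for non-Gaussian innovations.

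\appendix
\section{Proofs}

We use Plackett's (1954) identity. For a non-singular standardized Gaussian vector $(Z_i)$, the derivative of $P(Z_i>0\textrm{ for all }i)$ with respect to the correlation $r$ of $Z_j$ and $Z_k$ is
\[
\frac{P(Z_i>0\textrm{ for all }i\neq j,k\mid Z_j=Z_k=0)}{2\pi\sqrt{1-r^2}} .
\]

\textbf{Proof of Theorem \ref{exact}}: Let $\Psi(\alpha):=P(y_1,\ldots,y_n>0,\ W_\alpha>0)$. By definition of $W_1$, and by a time shift in the case of $W_0$,
\[
\Psi(1)=P(y_1,\ldots,y_n>0,\ y_n>y_0),\qquad \Psi(0)=P(y_0,\ldots,y_{n-1}>0,\ y_n>y_0).
\]
The second event is exactly the part of the first on which $y_0>0$. On the part where $y_0<0$, the condition $y_n>y_0$ holds automatically. Hence
\[
\Psi(1)-\Psi(0)=P(y_0<0;\ y_1,\ldots,y_n>0).
\]
Only the correlations $r_k(\alpha)$ vary with $\alpha$, so Plackett's identity gives
\[
\Psi'(\alpha)=\frac1{2\pi}\sum_{k=1}^n\beta_k(\alpha)\frac{r_k-r_{k-1}}{\sqrt{1-r_k(\alpha)^2}} .
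\]
Integrating and using \eqref{palm} proves Assertion 1.

For Assertion 2, note that $r_{n-k}=-r_k$. Therefore
\[
2|r_k|=|E[(y_k-y_{n-k})W_1]|\leq d_{|n-2k|},
\]
so that $1-r_k^2\geq s_n^2$. The same bound holds for the convex combinations $r_k(\alpha)$.

Fix $\alpha$. The vector $X_k:=y_k-r_k(\alpha)W_\alpha$, $1\leq k\leq n$, is non-singular and has the law of $(y_k)$ given $W_\alpha=0$. Let $\tilde X$ be an independent copy, and put $X(\phi):=X\cos\phi+\tilde X\sin\phi$ for $\phi$ on the circle. Each coordinate $X_k(\phi)$ is positive on an open half circle, which starts at an angle $\phi_k$. These angles are almost surely distinct.

The angle $\phi_k$ is a function of $(X_k,\tilde X_k)$. It is thus independent of the residuals from the regressions of $X$ on $X_k$ and of $\tilde X$ on $\tilde X_k$. Consequently $X(\phi_k)$ has the law of $X$ given $X_k=0$, and $\beta_k(\alpha)$ is the probability that all other coordinates are positive at $\phi_k$. The intersection of the $n$ half circles is either empty or an arc, and the arc starts at exactly one $\phi_k$. Hence
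\[
\sum_k\beta_k(\alpha)=P(\textrm{the intersection is non-empty})\leq1 .
\]
If the intersection is empty, then both $X$ and $\tilde X$ contain a sign change, and these two events are independent. The angle $\psi$ between $X_k$ and $X_{k+1}$ in $L^2$ satisfies
\[
\theta_1\geq\|X_{k+1}-X_k\|\geq2s_n\sin(\psi/2)\geq2s_n\psi/\pi .
\]
So $X$ contains a sign change with probability at most $(n-1)\theta_1/(2s_n)$, which proves the lower bound.\hfill\qedsymbol\\

\textbf{Proof of Theorem \ref{root}}: Let $V_m:=d_m/(md_1)$. Then
\begin{equation}\label{V}
V_m^2=\int H_m(\omega)^2\,dG(\omega),\qquad H_m(\omega):=\left|\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\right|,
\end{equation}
where $1-m^2\omega^2/24\leq H_m(\omega)\leq\min(1,\pi/(m\omega))$ on $(0,\pi]$. We first compare the survival function with $V_m$ from both sides.

\emph{Lower comparison.} For all $N,n\geq1$, Equation \eqref{U} gives
\[
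\theta_N/\theta_1\leq h\,U(N)=E\min(\tau,N)\leq n-1+N\,P(\tau\geq n).
\]
If $\theta_N\geq\theta_1$, then $\theta_N/\theta_1\geq d_N/d_1$, because $\theta/\sin(\theta/2)$ is increasing. Otherwise $d_N/d_1\leq1$. In both cases $\theta_N/\theta_1\geq NV_N-1$, and so
\begin{equation}\label{low}
P(\tau\geq n)\geq V_N-n/N .
\end{equation}

\emph{Upper comparison.} We claim that, for positive integers $J,m$ with $Jm\leq h/4$,
\begin{equation}\label{up}
P(\tau\geq Jm)\leq V_m+11/\sqrt J .
\end{equation}
We bound $U(Jm)$ through an expected maximum, in the spirit of Molchan (1999) and Aurzada et al.\ (2018). For $0\leq t\leq Jm$ we have $\theta_t\leq\pi/4$. The variables $X_t:=y_t/\rho_t-y_0$ are jointly independent of $y_0$, and $y_t$ has the sign of $X_t+y_0$. For any set $I$ of such times, the probability that $(y_t)_{t\in I}$ contains both signs is therefore
\[
E\Big[\Phi\big(\max_{t\in I}X_t\big)-\Phi\big(\min_{t\in I}X_t\big)\Big].
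\]
For the grid $I=\{0,m,\ldots,Jm\}$ this probability is at most $J\theta_m/\pi$. Passing from the grid to all times raises the maximum by at most $\max_{0\leq j<J}M_j$, where
\[
M_j:=\max_{jm\leq t\leq(j+1)m}(X_t-X_{jm}).
\]
The minimum is treated by symmetry. Since $\Phi'\leq1/\sqrt{2\pi}$, we obtain
\[
U(Jm)\leq J\theta_m/\pi+\sqrt{2/\pi}\ E\max_jM_j .
\]
The unit vectors within angle $\pi/4$ of $y_0$ form a geodesically convex cap. On this cap, the central projection $v\mapsto v/E[vy_0]$ expands arc length by a factor of at most $\cos^{-2}(\pi/4)=2$. Hence $\|X_t-X_{t-1}\|\leq2\theta_1$. Put $\sigma:=2m\theta_1$. Bounding $M_j$ by the sum of the positive parts of $m$ increments gives $EM_j\leq\sigma/\sqrt{2\pi}$.

Moreover, $M_j$ is a $\sigma$-Lipschitz function of a standard normal vector. Therefore $E\exp(s(M_j-EM_j))\leq\exp(s^2\sigma^2/2)$ for all $s$, see Boucheron, Lugosi and Massart (2013), Theorem 5.5. By Jensen's inequality and optimization over $s$,
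\[
E\max_jM_j\leq\sigma\big(1/\sqrt{2\pi}+\sqrt{2\log J}\big).
\]
With \eqref{U} we arrive at
\[
P(\tau\geq Jm)\leq\frac{\theta_m}{m\theta_1}+\frac{2+4\sqrt{\pi\log J}}{J}.
\]
Finally, $\theta_m\leq d_m+\theta_m^3/24$ implies $\theta_m/(m\theta_1)\leq V_m+(m\theta_1)^2/24\leq V_m+1/J$. This proves \eqref{up}.

\emph{Choice of scales.} Let $J:=\lceil(22/\eta)^2\rceil$ and $K:=16\pi J/\eta^2$. Then $K\leq C\eta^{-4}$ for an absolute constant $C$. It suffices to treat this $K$, because \eqref{sqrt} weakens as $K$ increases.

For the lower bound, take $N:=\lceil2n/\eta\rceil\leq3n/\eta$. For $\omega\leq1/(Kn)$ we have $H_N(\omega)\geq1-9/(24\eta^2K^2)\geq1-\eta/2$. Thus $V_N\geq\sqrt{G(1/(Kn))}-\eta/2$ by \eqref{V}, and \eqref{low} gives the claim.

The upper bound follows from \eqref{U} if $n\geq h/\eta$, and it is trivial if $K/n\geq\pi$. In the remaining case $\eta n/(4J)>4$. The integer $m:=\lfloor\eta n/(4J)\rfloor$ then satisfies $m\geq\eta n/(8J)$ and $Jm\leq\min(n,h/4)$. By \eqref{V},
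\[
V_m\leq\sqrt{G(K/n)}+\frac{\pi n}{mK}\leq\sqrt{G(K/n)}+\frac\eta2 .
\]
Since $P(\tau\geq n)\leq P(\tau\geq Jm)$ and $11/\sqrt J\leq\eta/2$, Inequality \eqref{up} completes the proof.\hfill\qedsymbol\\

\textbf{Proof of Theorem \ref{design}}: The HT determines $\rho_1$. For $k\geq2$, the value $\rho_k$ enters $P(y_0<0;\ y_1,\ldots,y_k>0)$ only as the correlation of $y_0$ and $y_k$. Given the earlier lags, its admissible values form an interval. Plackett's identity, applied to $(-y_0,y_1,\ldots,y_k)$, shows that the derivative is strictly negative on this interval. Assertion 1 follows by induction.

For any square-summable $\bb$, let $\mathbf R(\bb)$ be its autocovariance matrix of order $n+1$, so that $\mathbf p'\mathbf R(\bb)\mathbf p=\|p(B)\bb\|^2$. Consider the relaxed problem
\begin{equation}\label{relax}
\max\ \bb'\bg\quad\textrm{subject to}\quad\mathbf R-\mathbf R(\bb)\textrm{ positive semi-definite}.
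\end{equation}
The feasible set is closed, bounded and convex, so the maximum is attained.

The relaxation does not change the value. Indeed, by shrinking and truncating a feasible point, we can approximate it by a finitely supported $\bb$ for which $\mathbf R-\mathbf R(\bb)$ is positive definite. By the Yule-Walker equations, this Toeplitz matrix equals $\mathbf R(\tilde\bb)$ for the weights $\tilde\bb$ of a causal AR($n$) process. For large $M$, the filter $\bb+B^M\tilde\bb$ has autocovariance matrix exactly $\mathbf R$. Its objective value tends to $\bb'\bg$ as $M\to\infty$.

Problem \eqref{relax} is convex, and $\bb=\mathbf 0$ is strictly feasible. By Lagrange duality (Luenberger, 1969, Section 8.6), its value is the minimum, over positive semi-definite matrices $\mathbf Z$, of
\[
\sup_{\bb}\big\{\bb'\bg+\textrm{tr}\,\mathbf Z(\mathbf R-\mathbf R(\bb))\big\}.
\]
By the Fej\'er-Riesz theorem, $\sum_{j,k}Z_{jk}e^{i(j-k)\omega}=|p(e^{i\omega})|^2$ for a real polynomial $p$ of degree at most $n$. Then $\textrm{tr}\,\mathbf Z\mathbf T=\mathbf p'\mathbf T\mathbf p$ for every symmetric Toeplitz matrix $\mathbf T$. Every $p$ arises in this way, from $\mathbf Z=\mathbf p\mathbf p'$. The supremum is infinite for $p=0$. Otherwise it equals
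\[
\mathbf p'\mathbf R\mathbf p+\sup_{\bb}\big\{\bb'\bg-\|p(B)\bb\|^2\big\}=\mathbf p'\mathbf R\mathbf p+N(p)^2/4 .
\]
Minimizing over the scale of $p$ gives \eqref{dual}.

For Assertion 3, scale the minimizing $p$ optimally and let $\bb$ solve \eqref{relax}. Then $\bb$ maximizes the Lagrangian, so $2p(B')p(B)\bb=\bg$. This is \eqref{diffeq}, and its square-summable solution is unique because $|p|$ is bounded away from zero on the unit circle. By complementary slackness, $\mathbf p'(\mathbf R-\mathbf R(\bb))\mathbf p=0$. The positive semi-definite Toeplitz matrix $\mathbf R-\mathbf R(\bb)$ has a spectral measure, and $|p|^2>0$ integrates to zero against it. The measure therefore vanishes, and $\mathbf R(\bb)=\mathbf R$.\hfill\qedsymbol\\

\textbf{Proof of Theorem \ref{length}}: We first bound the fraction of long phases from below. Let $n\to\infty$ with $n/h\to0$, and choose $N$ such that $n/N\to0$ and $N/h\to0$. Put $A_N:=(1+B+\cdots+B^{N-1})/N$. The filter $A_N\bb$ has length $L+N-1$, and its norm is at least $1-Nd_1\to1$. By \eqref{wirt},
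\begin{equation}\label{VN}
V_N=\|A_N\mathbf u\|=\frac{\|(1-B)A_N\bb\|}{d_1}\geq\frac{\sin(\pi/(2L+2N))}{\sin(\pi/(2h))}\,(1-Nd_1)\to q .
\end{equation}
Inequality \eqref{low} gives $\liminf P(\tau\geq n)\geq q$.

Next we bound the efficiency from below. The vectors $(1-B)\mathbf g$ with finitely supported $\mathbf g$ are dense in $\ell^2$, since a sequence orthogonal to all of them is constant. Given $\eta>0$, choose such a $\mathbf g$ with $\|(1-B)\mathbf g\|=1$ and $((1-B)\mathbf g)'\hat\bG\geq1-\eta$. Let $\mathbf s$ be the sine filter of length $L$ and norm one. The vector $(1-B)\mathbf s/d_1$ has norm tending to $q$, and each of its coordinates tends to zero. For large $L$, the filters $\bb_\kappa:=\mathbf s+\kappa d_1\mathbf g$ have length $L$. Uniformly in $\kappa\in[0,2]$,
\[
\|\bb_\kappa\|\to1,\qquad\|(1-B)\bb_\kappa\|^2/d_1^2\to q^2+\kappa^2 .
\]
The ratio $\|(1-B)\bb_\kappa\|/\|\bb_\kappa\|$ is at most $d_1$ at $\kappa=0$, since $h\leq L+1$, and it eventually exceeds $d_1$ at $\kappa=2$. It therefore equals $d_1$ for some $\kappa$, and necessarily $\kappa\to\sqrt{1-q^2}$. After normalization, this filter is feasible in \eqref{ssa}, and its efficiency tends to a limit of at least $(1-\eta)\sqrt{1-q^2}$. As $\eta$ is arbitrary, the SSA solution satisfies $\liminf e\geq\sqrt{1-q^2}$.

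By Theorem \ref{circle}, $\limsup\,(e^2+P(\tau\geq n)^2)\leq1$. Both lower bounds are therefore limits, which proves Assertions 1 and 2. The argument also applies along any subsequence.

For Assertion 3, let $n_*$ be the median. If $n_*\to\infty$ along a subsequence, then Assertion 2 with $n=\min(n_*,\lfloor\sqrt h\rfloor)$ gives $q\geq1/2$. The same argument for other quantiles gives tightness when $q=0$. If $n_*/h\to0$ along a subsequence, then $n=\max(n_*+1,\lfloor\sqrt h\rfloor)$ gives $q\leq1/2$. Finally, $n_*\leq2h$ by \eqref{U}.

For Assertion 4, $\hat\bG$ is the first unit vector, up to sign. Write $\mathbf u=e\hat\bG+\mathbf w$, so that $\|\mathbf w\|^2=1-e^2\to q^2$. By \eqref{VN}, $\|A_N\mathbf w\|\geq V_N-N^{-1/2}\geq q-o(1)$. The gain $H_N$ of $A_N$ is at most one, and it tends to zero uniformly outside any neighborhood of frequency zero. The spectral mass of $\mathbf w$ outside any such neighborhood must therefore tend to zero. For fixed $j\geq1$, it follows that $\mathbf w'B^j\mathbf w\to q^2$ and that the cross terms between $\mathbf w$ and $\hat\bG$ vanish in the limit. Hence $c_j=\mathbf u'B^j\mathbf u\to q^2$, and Corollary \ref{bounds} applies.\hfill\qedsymbol

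\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aurzada, F., Guillotin-Plantard, N. and P\`ene, F. (2018). Persistence probabilities for stationary increment processes. \emph{Stochastic Processes and their Applications} 128.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Feldheim, N., Feldheim, O. and Nitzan, S. (2021). Persistence of Gaussian stationary processes: a spectral perspective. \emph{Annals of Probability} 49.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Mathematical Journal} 21.

Kedem, B. (1986). Spectral analysis and discrimination by zero-crossings. \emph{Proceedings of the IEEE} 74.

Lindgren, G. (2019). Gaussian integrals and Rice series in crossing distributions. \emph{Statistical Science} 34.

Longuet-Higgins, M. S. (1962). The distribution of intervals between zeros of a stationary random function. \emph{Philosophical Transactions of the Royal Society A} 254.

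Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

McFadden, J. A. (1958). The axis-crossing intervals of random functions II. \emph{IRE Transactions on Information Theory} 4.

Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Communications in Mathematical Physics} 205.

Nyberg, M., Lizana, L. and Ambj\"ornsson, T. (2018). Zero-crossing statistics for non-Markovian time series. arXiv:1711.02926.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41.

Rawat, S., Morone, F., Heeger, D. J. and Martiniani, S. (2026). Exact variance and Fano factor for arbitrary level crossings in stationary Gaussian processes. arXiv:2605.25278.

Rice, S. O. (1944). Mathematical analysis of random noise. \emph{Bell System Technical Journal} 23, continued in 24 (1945).

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} 41.

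Wildi, M. (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.

Wildi, M. (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722.

Wildi, M. (2026c). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.

Wong, E. (1966). Some results concerning the zero-crossings of Gaussian noise. \emph{SIAM Journal on Applied Mathematics} 14.
\par}

\end{document}
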